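\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,enumerate,geometry}
\allowdisplaybreaks
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{rmrk}{Remark}
\newcommand{\e}{\boldsymbol{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\supp}{\mathrm{supp}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title[Sharp support conditions]{Sharp Support Conditions in Endogenous Selection Models without Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies selection models where the response is driven by a linear index with nonparametric random coefficients. Gautier (2020) identifies the joint law of the outcome and the coefficients when the instruments have full support or certain regression functions are quasi-analytic. We replace these assumptions by bounds $M_k$ on the inverse moments of the index at a single value of the instruments, possibly at infinity, and find exactly which bounds are needed. At an interior point of the support, the $M_k$ should be finite. At a boundary point where the support is shaped like $\{h>\|y\|^m\}$, $1\le m\le2$, they should satisfy $\sum_kM_k^{-1/(mk)}=\infty$. These conditions are necessary and sufficient to identify the joint law for all units whose response can be changed by the instruments. They allow for bounded instruments and for coefficients without a density. We also give a version which only involves the observed response probability. In a survey, it can deliver the whole law of the outcome even though the response rate is arbitrarily low at every value of the instruments.
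\end{abstract}
\maketitle

\section{Introduction}
Whether a household reports its wealth can depend on how wealthy it is. The answers which are collected then give a distorted picture of the population. Instruments, such as incentives to respond, can correct for this because they move the response and leave the outcome alone. In the usual threshold crossing model they move everybody in the same direction (see \cite{IA,V}). A selection equation with random coefficients, advocated in \cite{HV}, lets the same change attract some units and deter others.

The known identification results for this model ask a lot from the instruments or from the unobservables. Theorem 3 in \cite{G}, which builds on \cite{IT,GK,GH}, identifies the joint law of the outcome and the normalized coefficients. It assumes that the coefficients have a square integrable density which is never positive at two antipodal points. It also assumes that either the support of the instruments is the whole space, or the regression functions are quasi-analytic, so that they can be extrapolated to the whole space. Quasi-analytic classes are developed in \cite{GG}. When one coefficient has a sign and its instrument has a large support, the problem reduces to a linear model, where moment conditions allow the other instruments to have limited variation (see \cite{GH,M,GG}). For a general class of instrumental variables models, \cite{NPS} characterizes the identified functionals through the closure of the range of a linear map.

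This paper gives explicit necessary and sufficient conditions. The instruments vary in a connected open set, which can be bounded, and no smoothness is imposed. What matters is that few units are nearly indifferent at one value of the instruments. How few depends only on the shape of the support near that value. The share of units within distance $1/r$ of indifference should decay faster than any power of $r$ at an interior point, roughly like $\exp(-\sqrt r)$ at a smooth boundary point of a convex support, and roughly like $\exp(-r)$ at a corner. Every exponent between $1/2$ and $1$ occurs for an intermediate shape. No rate is enough at a point outside the support. Without any such restriction, the full support assumption in \cite{G} is necessary.

The arguments rely on support theorems for the Radon transform. Interior points are handled by the theorem of Helgason \cite{H} and a projective change of variables, a device found in \cite{BL}. Boundary points correspond to data on the hyperplanes which avoid an unbounded convex set. For this problem \cite{DO} proves uniqueness under exponential decay and gives stretched exponential counterexamples for sets of hyperbolic type, which correspond to our corners. To our knowledge, the exact thresholds below, and their dependence on the shape, are new for the Radon transform as well.

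Section \ref{s:prel} presents the model. Section \ref{s:rad} contains the support theorem and the matching counterexamples. Section \ref{s:id} gives the main result, Theorem \ref{t:main}, and a variant, Theorem \ref{t:obs}, where the restrictions on the unobservables are replaced by a property of the response probability. Section \ref{s:surv} draws the consequences for surveys.

\section{Preliminaries}\label{s:prel}
\subsection{Notations}
$\Sp$ is the unit sphere of $\R^d$, and a.e. refers to the spherical or the Lebesgue measure. For $s\in\Sp$ and $W\subseteq\Sp$,
$$H_s=\{\gamma\in\Sp:\gamma^\top s>0\},\qquad s^\perp=\{\gamma\in\Sp:\gamma^\top s=0\},\qquad W^\perp=\bigcup_{s\in W}s^\perp.$$
The set $W^\perp$ is symmetric, and it is open when $W$ is. For a finite signed measure $\nu$, $|\nu|$ is its total variation and $\check\nu$ its image by $\gamma\mapsto-\gamma$. It is odd if $\check\nu=-\nu$. The positive constants $c,C$ can change from line to line and never depend on the integer $k$.

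We fix $1\le\tau_1\le\tau_2\le\dots\le\infty$ and set $M_0=1$, $M_k=\tau_1\cdots\tau_k$, and
$$\omega(r)=\sup_{k\ge0}\log(r^k/M_k)=\sum_{k\ge1}\log^+(r/\tau_k).$$
For $m\in[1,2]$, the central condition is
\begin{equation}\label{Cm}
\sum_{k\ge1}M_k^{-1/(mk)}=\infty.
\end{equation}
It implies that all $M_k$ are finite. By monotonicity of $\tau_k$ and Carleman's inequality, the series lies between $\sum_k\tau_k^{-1/m}$ and $\exp(1)\sum_k\tau_k^{-1/m}$. Hence \eqref{Cm} is equivalent to the divergence of
\begin{equation}\label{logint}
\int_1^\infty\omega(t^m)\frac{dt}{t^2}=m\sum_{k\ge1}\tau_k^{-1/m}.
\end{equation}

\subsection{Baseline setup}
The researcher observes $(RY,R,Z)$, where $Y$ is the outcome, $Z\in\R^{d-1}$ is the vector of instruments, and $R=1\{A+B^\top Z>0\}$ with $(A,B^\top)\neq0$ a.s. We take $d\ge3$, that is, at least two instruments. Covariates are omitted and everything can be read conditionally on them. Let $\Gamma$ and $S$ be the vectors $(A,B^\top)^\top$ and $(1,Z^\top)^\top$ divided by their norms, and $\mu$ be the law of $\Gamma$. We maintain
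\begin{align}
&R=1\{\Gamma^\top S>0\},\label{m1}\\
&S\text{ is independent of }(Y,\Gamma),\label{m2}\\
&\PP(Z\in\mathcal Z)=1\text{ and }\supp(Z)=\overline{\mathcal Z}\text{ for a connected open set }\mathcal Z.\label{m3}
\end{align}
We denote by $U\subseteq\Sp$ the set of values of $S$ which corresponds to $\mathcal Z$.

A unit is a \emph{mover} if $\Gamma\in U^\perp$, which means that its response is not the same at all points of $\mathcal Z$. Because $U$ is connected, any other unit is an always taker or a never taker. The data cannot locate $\Gamma$ within one of these two groups and say nothing on the outcomes of the never takers. This motivates the following definition. Two laws of $(Y,\Gamma)$ are \emph{equivalent} if, combined with the law of $Z$, they yield the same law of the data. A class of laws is \emph{identified on the movers} if any two equivalent laws in the class coincide on $\R\times U^\perp$.

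If the convex hull of $\mathcal Z$ contains a line with direction $u$, then every unit with $B^\top u\ne0$ is a mover. In that case, and for laws such that $\Gamma$ has a density, identification on the movers is identification of the whole law of $(Y,\Gamma)$, as in \cite{G}.

\subsection{Shape of the support near a point}
A \emph{frame} at $\e\in\Sp$ is a basis $(\e,\e_1,\dots,\e_{d-1})$ of $\R^d$. Given a frame, $v\in\R$, and $z=(z_2,\dots,z_{d-1})$, let $s(v,z)$ be the vector $v\e+\e_1+\sum_{j\ge2}z_j\e_j$ divided by its norm. It tends to $\e$ as $v\to\infty$. Define
$$D_m=\{(v,z):\ v>1,\ \|z\|<v^{1-1/m}\}\qquad(1\le m\le2),$$
$$E_1=\{|z_2|<1\},\qquad E_m=\{v>0,\ |z_2|<v^{1-1/m}\}\quad(1<m<2),\qquad E_2=\{v>0\}.$$
We say that $U$ is \emph{$m$-thick} at $\e$ if $U\supseteq s(D_m)$ in some frame, and \emph{$m$-thin} at $\e$ if $U\subseteq s(E_m)$ in some frame. It has \emph{order $m$} at $\e$ if it is both.

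To read these definitions in the original scale, take a point $z^0$ and a basis $(u_j)$ of $\R^{d-1}$. Consider first the frame proportional to $((1,z^0),(0,u_1),\dots,(0,u_{d-1}))$ and write the instruments as $z^0+hu_1+\sum_{j\ge2}y_ju_j$. Then $U$ is $m$-thick if $\mathcal Z\supseteq\{\|y\|^m<h<1\}$. It is $m$-thin if $\mathcal Z\subseteq\{|y_2|^m<h\}$ for $m<2$, and $2$-thin if $\mathcal Z\subseteq\{h>0\}$. This gives the following examples.
\begin{itemize}
\item A convex set with a $C^2$ boundary has order 2 at every boundary point.
\item A convex polyhedron has order 2 inside its facets and order 1 at its other boundary points.
\item The unit $\ell^m$ ball has order $m$ at $(1,0,\dots,0)$.
\end{itemize}
In the frame proportional to $((0,u_1),(1,z^0),(0,u_2),\dots,(0,u_{d-1}))$, the point $\e$ is at infinity and $s(v,z)$ corresponds to the instruments $z^0+vu_1+\sum_{j\ge2}z_ju_j$. A strip or a half-strip with a bounded open section has order 1 at its end. An orthant or a half-space has order 2 in every direction which points to its interior.

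\section{The Hemispherical Transform with Limited Data}\label{s:rad}
\subsection{From hemispheres to half-spaces}
A frame at $\e$ also gives coordinates $x_j=-\gamma^\top\e_j/\gamma^\top\e$ for the coefficients. The map $\gamma\mapsto x=(x_1,x')$ is a bijection from $H_{-\e}$ onto $\R^{d-1}$, and
\begin{equation}\label{chart}
\frac{c}{|\gamma^\top\e|}\le1+\|x\|\le\frac{C}{|\gamma^\top\e|},\qquad
\gamma^\top\Big(v\e+\sum_{j\ge1}\xi_j\e_j\Big)=(\gamma^\top\e)(v-\xi^\top x).
\end{equation}
In particular, it maps $H_{-\e}\cap H_{s(v,z)}$ onto the half-space
$$L(v,z)=\{x:\ x_1+z^\top x'>v\}.$$

\begin{lemma}\label{l:chart}
Let $\lambda$ be an odd finite signed measure such that $s\mapsto\lambda(H_s)$ is a.e. constant on an open set $W\subseteq\Sp$. Let $\rho$ be the image by $\gamma\mapsto x$ of the restriction of $\lambda$ to $H_{-\e}$. Let $O\subseteq\R\times(\R^{d-1}\setminus\{0\})$ be open, stable under increases of $v$, and such that the direction of $v\e+\sum_j\xi_j\e_j$ is in $W$ for all $(v,\xi)\in O$. Then $\rho(\xi^\top x>v)=0$ for a.e. $(v,\xi)\in O$.
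\end{lemma}
\begin{proof}
Let $s$ be that direction. By \eqref{chart} and oddness, for all $\xi$ and all but countably many $v$,
$$\lambda(H_s)=2\rho(\xi^\top x>v)-\rho(\R^{d-1})+\lambda(\e^\perp\cap H_s).$$
The last term does not depend on $v$. So, for a.e. $\xi$, $\rho(\xi^\top x>v)$ is a.e. constant on the half-line $\{v:(v,\xi)\in O\}$. It tends to 0 as $v\to\infty$.
\end{proof}

We use Helgason's theorem in the following form (see Theorem B in \cite{BL}). If $\rho$ is a finite signed measure on $\R^{d-1}$, all moments of $|\rho|$ are finite, and $\rho(\xi^\top x>v)=0$ for a.e. $(v,\xi)$ with $v>r\|\xi\|$, then $\rho$ vanishes on $\{\|x\|>r\}$. The next lemma is a spherical version of the classical continuation along a connected set of hyperplanes (see \cite{S,BQ}).

\begin{lemma}\label{l:prop}
Let $\lambda$ be an odd finite signed measure such that $\lambda(H_s)$ is a.e. constant on a connected open set $U\subseteq\Sp$. If, for some $s\in U$, $\int|\gamma^\top s|^{-k}d|\lambda|(\gamma)<\infty$ for all $k$, then $\lambda$ vanishes on $U^\perp$. This is the case if $\lambda$ vanishes on $W^\perp$ for a nonempty open set $W\subseteq U$.
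\end{lemma}
\begin{proof}
Let $U_0$ be the set of $s\in U$ where all these integrals are finite. If $W\subseteq U$ is open and $\lambda$ vanishes on $W^\perp$, then $W\subseteq U_0$, because $W^\perp$ is a neighborhood of $s^\perp$ for all $s\in W$. Now take $s\in U_0$ and an open cap $W\subseteq U$ with center $s$ and angular radius $r<\pi/2$. In an orthonormal frame at $s$, Lemma \ref{l:chart} and Helgason's theorem show that $\rho$ vanishes on $\{\|x\|>\cot r\}$. Since $\lambda$ is odd and $|\lambda|(s^\perp)=0$, $\lambda$ vanishes on $W^\perp$, hence $W\subseteq U_0$. It follows that $U_0$ is open and closed in $U$. Thus $U_0=U$, and the sets $W^\perp$ obtained in this way cover $U^\perp$.
\end{proof}

\subsection{A support theorem at boundary points}
\begin{proposition}\label{p:uniq}
Let $m\in[1,2]$ and assume \eqref{Cm}. Let $\rho$ be a finite signed measure on $\R^{d-1}$ such that $\rho(L(v,z))=0$ for a.e. $(v,z)\in D_m$. Assume either
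\begin{align}
&\int(1+\|x\|)^kd|\rho|(x)\le C^{k+1}M_k\text{ for all }k\ge0,\text{ or}\label{hA}\\
&m<2\text{ and }|\rho|(L(v,z))\le C^{k+1}M_kv^{-k}\text{ for all }k\ge0\text{ and }(v,z)\in D_1.\label{hB}
\end{align}
Then there exists $\eta\in(0,1)$ such that $|\rho|(L(4,z))=0$ whenever $\|z\|<\eta$.
\end{proposition}

The proof turns the data into a holomorphic function of two variables by taking Cauchy integrals along lines. This idea comes from the twistor approach to the Radon transform (see \cite{BEGM,BP}). The vanishing of the moments in Step 3 is the argument of Strichartz \cite{S}. The new ingredient is to restrict the holomorphic function to a complex parabola when $m=2$, and to a chain of flatter and flatter parabolas when $1<m<2$.

\begin{proof}
\emph{Step 1: reduction to the plane.} We first arrange that \eqref{hA} holds if $m\in\{1,2\}$ and \eqref{hB} holds if $1<m<2$. By Markov's inequality, \eqref{hA} implies the bound in \eqref{hB}. If $m=1$ and \eqref{hB} holds, restrict $\rho$ to $\{x_1+\eta_0\|x'\|>1\}$, where $\eta_0=1/(4\sqrt d)$. On this set $\|x\|\le C\max_{j\ge2,\pm}(x_1\pm x_j/2)$. Integrating the tail bound, the restriction satisfies \eqref{hA} for the sequence $M_{k+1}/M_1$, which still satisfies \eqref{Cm}. It coincides with $\rho$ on $L(v,z)$ for $v>1$ and $\|z\|<\eta_0$, and a dilation of $x'$ brings us back to $D_1$.

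Let $\chi$ be a smooth probability density supported in the unit ball. The function
$$(v,z)\mapsto(\rho*\chi)(L(v,z))=\int\rho(L(v-y_1-z^\top y',z))\chi(y)dy$$
is continuous and vanishes when $(v-1-\|z\|,z)\in D_m$, hence when $v>4$ and $\|z\|<v^{1-1/m}/4$. Fix $\|z^*\|<1/8$ and a unit vector $u\in\R^{d-2}$, and take the images of $\rho$ and $\chi$ by $x\mapsto(x_1+z^{*\top}x',u^\top x')$. It is enough to prove that the convolution of the images vanishes where the first coordinate exceeds 4. Indeed, letting $u$ vary shows that the restriction of $\rho*\chi$ to $L(4,z^*)$ has a zero Fourier transform, and we then let $\chi$ tend to the Dirac mass at 0.

We now write $\rho$ and $\chi$ for the images, and $f=\rho*\chi$. The function $\chi$ is smooth and supported in the disc of radius 2 of $\R^2$. We have
\begin{equation}\label{lines}
\int_\R f(v-zt,t)dt=0\quad\text{on the convex set } D=\{(v,z)\in\R^2:\ v>4,\ |z|<v^{1-1/m}/8\}.
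\end{equation}
Condition \eqref{hA} is preserved, while \eqref{hB} gives
\begin{equation}\label{tail}
|\rho|(x_1>r)\le C\exp(-\omega(cr))\quad\text{for }r>1.
\end{equation}
We have to show that $f=0$ on $\{x_1>4\}$.

\emph{Step 2: a holomorphic function.} For a real function $h\in C_c^\infty(\R)$ and $\Im p>0$,
$$\frac1{2\pi i}\int\frac{h(t)}{t-p}dt=\frac1{2\pi}\int_0^\infty\hat h(\xi)e^{ip\xi}d\xi,\qquad\hat h(\xi)=\int h(t)e^{-it\xi}dt.$$
This extends continuously to $\Im p\ge0$ and has real part $h/2$ on $\R$. By the Cauchy--Schwarz inequality, its modulus is at most $C(\|h\|_2\|h'\|_2)^{1/2}$. This bound is invariant under affine changes of $t$, so it is uniform when $h$ is the restriction of any translate of $\chi$ to any line. Integrating with respect to $\rho$, we find that
$$F(v,z,p)=\frac1{2\pi i}\int\frac{f(v-zt,t)}{t-p}dt$$
extends to a bounded continuous function on $\R^2\times\{\Im p\ge0\}$ and that, for real $t$,
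\begin{equation}\label{bdry}
2\Re F(v,z,t)=f(v-zt,t),\qquad|F(v,0,t)|\le C|\rho|(x_1\ge v-2).
\end{equation}
For $\Im p>0$, $F$ is $C^1$ because $t/(t-p)$ is bounded in $t$, locally uniformly in $p$. For $(v,z)\in D$, \eqref{lines} yields
\begin{equation}\label{CR}
\partial_{\bar p}F=0,\qquad(\partial_z+p\partial_v)F=-\frac1{2\pi i}\partial_v\int f(v-zt,t)dt=0.
\end{equation}
The map $(v,z,p)\mapsto w=(w_1,w_2)=(v-zp,p)$ is a diffeomorphism from $D\times\{\Im p>0\}$ onto an open subset of $\mathbb C^2$. The two vector fields in \eqref{CR} are linearly independent and annihilate $w_1$ and $w_2$. So \eqref{CR} are the Cauchy--Riemann equations, and $F$ is a holomorphic function of $w$.

The second equation in \eqref{CR} still holds in the sense of distributions on $D$ when $p=t$ is real. Thus $F(\cdot,\cdot,t)$ is constant on the segments of $D$ along which $v-zt$ is constant, and
\begin{equation}\label{transp}
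F(v,z,t)=F(v-zt,0,t)\quad\text{if }(v,z)\in D,\ t\in\R,\ v-zt>4.
\end{equation}
We also record that, for real $a,b,\kappa$, the point $w=(a-bp-\kappa p^2,p)$ has coordinates
\begin{equation}\label{parab}
v=a+\kappa|p|^2,\qquad z=b+2\kappa\Re p.
\end{equation}
In Steps 3 and 4 we find $\kappa\ge0$ such that
\begin{equation}\label{goal}
F=0\text{ at }w=(a-\kappa p^2,p)\text{ for all }a>4,\ |p|=1,\ \Im p>0,
\end{equation}
and these points satisfy $(v,z)\in D$.

\emph{Step 3: the cases $m=1$ and $m=2$.} By \eqref{hA}, $f$ is a Schwartz function. The moments $I_k(v,z)=\int t^kf(v-zt,t)dt$ satisfy $\partial_vI_{k+1}=-\partial_zI_k$ and tend to 0 as $v\to\infty$. By induction from \eqref{lines}, they all vanish on $D$. If $P$ is a polynomial, then $(P(t)-P(p))/(t-p)$ is a polynomial in $t$. Taking $P(t)=(v-zt)^k$ and $P(t)=t^k$ shows that, on $D$, $w_j^kF$ is the transform of Step 2 applied to
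$$x_j^kf(x)=\int x_j^k\chi(x-y)d\rho(y).$$
The function $x\mapsto x_j^k\chi(x-y)$ is supported in a disc of radius 2. It is bounded, together with its gradient, by $C^{k+1}(1+\|y\|)^k$. Hence $|w_j|^k|F|\le C^{k+1}M_k$ for all $k$, so
$$|F|\le C\exp\big(-\omega(c\max(|w_1|,|w_2|))\big).$$
Take $\kappa=0$ if $m=1$ and $\kappa=1/400$ if $m=2$. By \eqref{parab}, the curve $w=(a-\kappa p^2,p)$ satisfies $(v,z)\in D$ for all $\Im p\ge0$. Along it, $F$ is a bounded holomorphic function of $p$ whose boundary values are at most $C\exp(-\omega(c|t|^m))$ in modulus. By \eqref{logint}, $\int\log|F|\,dt/(1+t^2)=-\infty$. A bounded holomorphic function on a half-plane with this property is zero (see \cite{K}), hence \eqref{goal}.

\emph{Step 4: the case $1<m<2$.} Multiply $\rho$ by a constant so that $|F|\le1$. Fix $a>4$ and $\epsilon\in(0,1)$. For $k\ge0$, set $r_k=2^k$ and
$$\kappa_k=\epsilon\sum_{j\ge k}r_j^{m-2},\qquad a_k=a+\epsilon\sum_{0\le j<k}r_j^m,\qquad b_k=2\epsilon\sum_{0\le j<k}r_j^{m-1}.$$
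Because $1<m<2$, we have $\kappa_k\le C\epsilon r_k^{m-2}$ and $b_k\le C\epsilon r_k^{m-1}$, where $C$ only depends on $m$. For $|b|\le b_k$, define on the half-disc $\{|p|\le r_k,\ \Im p\ge0\}$
$$F_{k,b}(p)=F(a_k+\kappa_k|p|^2,\ b+2\kappa_k\Re p,\ p).$$
Here $v>4$, $v\ge\epsilon r_k^m/4$, and $|z|\le C\epsilon r_k^{m-1}$, so $|z|\le C\epsilon^{1/m}v^{1-1/m}$. We fix $\epsilon$, depending only on $m$, such that this implies $(v,z)\in D$. By \eqref{parab}, $F_{k,b}$ is continuous on the half-disc and holomorphic inside. Consecutive levels match on half-circles: for $|p|=r_k$ and $|b|\le b_k$,
\begin{equation}\label{match}
F_{k,b}(p)=F_{k+1,b'}(p),\quad\text{where }b'=b+2\epsilon r_k^{m-2}\Re p\text{ satisfies }|b'|\le b_{k+1}.
\end{equation}

Next, $F_{k,b}$ is small on the middle of the diameter. For $k\ge1$ we have $a_k-a\ge\epsilon r_k^m/4$. So there exists $\delta\in(0,1/2)$, depending only on $m$, such that $a_k-bt-\kappa_kt^2\ge a+\epsilon r_k^m/8$ for $|t|\le\delta r_k$ and $|b|\le b_k$. By \eqref{transp}, \eqref{bdry}, and \eqref{tail}, $|F_{k,b}(t)|\le C\exp(-\omega(cr_k^m))$ for such $t$ and $b$. Since $\omega$ is nondecreasing and \eqref{logint} diverges, there are numbers $\omega_k\in[0,\infty)$ such that
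\begin{equation}\label{small}
|F_{k,b}|\le e^{-\omega_k}\text{ on }[-\delta r_k,\delta r_k]\text{ for all }|b|\le b_k,\qquad\sum_{k\ge1}\frac{\omega_k}{r_k}=\infty.
\end{equation}

Let $\varpi$ be the harmonic measure of $[-\delta,\delta]$ in the unit upper half-disc. It is positive inside, and by Hopf's lemma at $\pm1/2$ there exists $c_0>0$ such that $\varpi(p)\ge c_0\Im p$ for $|p|=1/2$. Call $\mathcal A_k(\alpha)$ the statement
$$|F_{k,b}(p)|\le e^{-\alpha\Im p}\quad\text{for all }|b|\le b_k,\ |p|=r_k,\ \Im p\ge0.$$
Assume $\mathcal A_k(\alpha)$ for some $k\ge1$. The modulus of $e^{-i\alpha p}F_{k,b}(p)$ is at most 1 on the boundary of the half-disc and at most $e^{-\omega_k}$ on $[-\delta r_k,\delta r_k]$. By the two constants theorem, it is at most $\exp(-\omega_k\varpi(p/r_k))$ inside. Taking $|p|=r_{k-1}$ and using \eqref{match}, we obtain $\mathcal A_{k-1}(\alpha+c_0\omega_k/r_k)$.

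Now $\mathcal A_N(0)$ holds for all $N$, hence so does $\mathcal A_0(c_0\sum_{k=1}^N\omega_k/r_k)$. Letting $N\to\infty$ and using \eqref{small} gives \eqref{goal} with $\kappa=\kappa_0$.

\emph{Step 5: conclusion.} Fix $p$ with $|p|=1$ and $\Im p>0$. The function $F$ is holomorphic in $w_1$ on the convex set $\{v-zp:(v,z)\in D\}$ and, by \eqref{goal}, it vanishes on a half-line. So it vanishes on the whole set. Thus, for all $(v,z)\in D$, $F(v,z,\cdot)$ vanishes on an arc, hence identically. By \eqref{bdry} with $z=0$, $f=0$ on $\{x_1>4\}$.
\end{proof}

\subsection{Functions which the data do not detect}
Holomorphic functions are the traditional source of counterexamples to support theorems (see \cite{BL}). The ones below attain the exact threshold.

\begin{proposition}\label{p:ghost}
Let $m\in[1,2]$. Assume that all $M_k$ are finite and \eqref{Cm} fails. There exists a measurable function $f:\R^2\to\mathbb C$ such that $|f(x)|\le\exp(-2\omega(\|x\|))$ and the integral of $f$ over $\{x_1+z_2x_2>v\}$ is zero for all $(v,z)\in E_m$. It is continuous and has no zero on $\{x_1>0\}$, and on all of $\R^2$ if $m=1$.
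\end{proposition}
\begin{proof}
The function $\omega$ is finite and $\omega(r)/\log r\to\infty$. Let $\psi\ge0$ be nondecreasing on $[0,\infty)$ with $\int_1^\infty\psi(t)t^{-2}dt<\infty$. Let $h$ be holomorphic on the upper half-plane, with real part the Poisson integral of $2\psi(|t|)$. The set $\{t:|t|\ge|p|\}$ has harmonic measure $1/2$ at $p$, so $\Re h(p)\ge\psi(|p|)$. Hence $\Psi(p)=\exp(-h(p+i))$ is holomorphic, has no zero, and satisfies
$$|\Psi(p)|\le\exp(-\psi(|p|))\quad\text{for }\Im p\ge0.$$
We write $\zeta=x_1-ix_2$ and use principal powers on $\mathbb C\setminus(-\infty,0]$.

If $m=1$, take $\psi=2\omega$ and $f(x)=\Psi(x_2+x_1)\Psi(x_2-x_1)$. If $m=2$, take $\psi(t)=2\omega(t^2)$ and $f(x)=\Psi(i\sqrt\zeta)$, with $f=0$ on the cut. These choices of $\psi$ are admissible by \eqref{logint}, and the bound on $f$ holds.

If $1<m<2$, fix $\theta\in(1/m,1)$ and set
$$G(\zeta)=\prod_{k\ge1}\big(1+(\zeta/\tau_k)^\theta\big)^{-4},\qquad\Lambda(r)=\sum_{k\ge1}\log\big(1+(r/\tau_k)^\theta\big)\ge\frac{\omega(r)}2.$$
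Both converge because $\sum_k\tau_k^{-\theta}<\infty$. Because $m\theta>1$,
$$\int_0^\infty\Lambda(t^m)t^{-2}dt=C\sum_k\tau_k^{-1/m}<\infty.$$
On the sector $|\arg u|\le\theta\pi$ we have $-\log|1+u|\le C\log(1+|u|)$. So $|G(\zeta)|\le\exp(K\Lambda(|\zeta|))$ on the cut plane, for a constant $K$. When $\Re u\ge0$ we have $|1+u|\ge\max(1,|u|)$, so $|G(\zeta)|\le\exp(-2\omega(|\zeta|))$ for $\Re\zeta\ge0$. Take
$$\psi(t)=(K+4)\Lambda\big(2(1+t)^m\big),\qquad f(x)=G(\zeta)\Psi(x_2)1\{x_1>-|x_2|^m\}.$$
The bound on $f$ is clear for $x_1\ge0$. For $-|x_2|^m<x_1<0$, it follows from $\|x\|\le2(1+|x_2|)^m$.

Let $(v,z)\in E_m$. We claim that $t\mapsto f(v-z_2t,t)$ extends holomorphically to $\Im p\ge0$ and is $O(|p|^{-2})$ there. For $m=1$, the arguments of $\Psi$ are $v+(1-z_2)p$ and $-v+(1+z_2)p$, and $1\pm z_2>0$. For $m>1$, we have $\zeta=v-(z_2+i)p$. When this number is real, it equals $v+(1+z_2^2)\Im p>0$, so it avoids the cut. This proves the claim for $m=2$. For $1<m<2$, Young's inequality shows that the line lies in $\{x_1>-|x_2|^m\}$. Moreover, $|\zeta|\le2(1+|p|)^m$ for large $|p|$, so that $|G(\zeta)\Psi(p)|\le\exp(-4\Lambda(|p|))$. This proves the claim.

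By Cauchy's theorem, $\int f(v-z_2t,t)dt=0$. We conclude by integrating in $v$, because $f$ is integrable and $E_m$ is stable under increases of $v$.
\end{proof}

\section{Identification without Large Support}\label{s:id}
\subsection{Sharp conditions without a sign restriction}
Fix $\e\in\Sp$. We consider the restrictions
\begin{align}
&\mu\text{ and }\check\mu\text{ are mutually singular},\label{anti}\\
&\text{there exists }C\text{ such that }\mathbb E\big[|\Gamma^\top\e|^{-k}\big]\le C^{k+1}M_k\text{ for all }k\ge1.\label{mom}
\end{align}
When $\Gamma$ has a density, \eqref{anti} is the antipodal condition of \cite{G}. Condition \eqref{mom} limits the mass of the units which are nearly indifferent at $\e$. It is void if $M_1=\infty$ and unchanged if $\e$ is replaced by $-\e$. It allows $\Gamma^\top\e$ to take both signs, so every instrument can have both compliers and defiers. The law of $Y$ given $\Gamma$ is unrestricted.

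\begin{theorem}\label{t:main}
Maintain \eqref{m1}--\eqref{m3} and let $\mathcal P$ be the class of all laws of $(Y,\Gamma)$ which satisfy \eqref{anti} and \eqref{mom}.
\begin{enumerate}[(i)]
\item If $\supp(Z)=\R^{d-1}$, then $\mathcal P$ is identified on the movers, whatever the sequence $(M_k)$.
\item If $\supp(Z)\ne\R^{d-1}$ and $\e\in U$, then $\mathcal P$ is identified on the movers if and only if all $M_k$ are finite.
\item If $U$ has order $m\in[1,2]$ at $\e$, then $\mathcal P$ is identified on the movers if and only if
$$\sum_{k\ge1}M_k^{-1/(mk)}=\infty.$$
Sufficiency only requires that $U$ is $m$-thick at $\e$, and necessity that it is $m$-thin.
\item If neither $\e$ nor $-\e$ is in $\overline U$, or if $\supp(Z)\ne\R^{d-1}$ and some $M_k$ is infinite, then $\mathcal P$ is not identified on the movers. This remains true if $\Gamma$ is required to have a bounded density.
\end{enumerate}
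\end{theorem}
\begin{proof}
\emph{Sufficiency.} Let $P$ and $P'$ be equivalent laws in $\mathcal P$ and $\mathcal Y\subseteq\R$ a Borel set. Define
$$\nu=P(Y\in\mathcal Y,\Gamma\in\cdot),\qquad\nu'=P'(Y\in\mathcal Y,\Gamma\in\cdot),\qquad\lambda=(\nu-\check\nu)-(\nu'-\check\nu').$$
By \eqref{m1} and \eqref{m2}, $\nu(H_s)=\nu'(H_s)$ on a dense subset of $\overline U$. Both sides are continuous at every $s$ such that $(\nu+\nu')(s^\perp)=0$, which by Fubini's theorem is a.e. $s$. Hence, for a.e. $s\in\overline U$,
\begin{equation}\label{const}
\nu(H_s)=\nu'(H_s)\quad\text{and}\quad\lambda(H_s)=\nu'(\Sp)-\nu(\Sp).
\end{equation}
By \eqref{anti}, $\nu$ is the positive part of $\nu-\check\nu$, and likewise for $\nu'$. So it is enough to prove that $\lambda$ vanishes on $U^\perp$.

In case (i), let $n=(1,0,\dots,0)^\top$. By \eqref{const} and oddness, subtracting from $\lambda$ a multiple of $\delta_n-\delta_{-n}$ gives an odd measure $\lambda_0$ such that $\lambda_0(H_s)=0$ a.e. on $\Sp$. Take a frame at a point $s$ such that $|\lambda_0|(s^\perp)=0$. By Lemma \ref{l:chart}, the corresponding measure $\rho$ gives zero mass to a.e. half-space, so its Fourier transform is zero and $\lambda_0=0$. We conclude because $\pm n\notin U^\perp$.

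In case (ii), Lemma \ref{l:prop} applies with $s=\e$.

In case (iii), take a frame in which $U\supseteq s(D_m)$. By Lemma \ref{l:chart}, \eqref{chart}, and \eqref{mom}, $\rho$ satisfies the assumptions of Proposition \ref{p:uniq} with \eqref{hA}. Also, $|\lambda|(\e^\perp)=0$ because $M_1<\infty$. Hence $\lambda$ vanishes on $W_0^\perp$, where $W_0=\{s(v,z):v>4,\ \|z\|<\eta\}\subseteq U$, and Lemma \ref{l:prop} applies.

\emph{Necessity.} Suppose that a finite signed measure is carried by an open hemisphere, has total mass zero, gives zero mass to $H_s$ for all $s\in U$, does not vanish on $U^\perp$, and has a total variation which satisfies the bounds in \eqref{mom}. Normalize its positive and negative parts and take $Y$ constant. This gives two equivalent laws in $\mathcal P$ which differ on the movers. So it is enough to construct such a measure.

We start with (iv), which contains the necessity in (ii). In its first case, set $\e'=\e$ and $N=0$. In its second case, take $\e'$ such that $\pm\e'\notin\overline U$ and $N$ such that $M_k=\infty$ for $k>N$. Use the coordinates $x$ of an orthonormal frame $(\e',\e_1,\dots,\e_{d-1})$. For $\gamma\in H_{-\e'}$ and $s\in\R^d$,
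$$\frac{\gamma^\top s}{|\gamma^\top\e'|}=\ell_s(x):=-s^\top\e'+\sum_jx_js^\top\e_j.$$
For $r$ large enough, $U$ is contained in the symmetric open set $O$ of the $s\in\R^d$ such that $\{\ell_s=0\}$ is a hyperplane at distance less than $r$ from the origin.

Take a smooth even function $h\neq0$, supported in $\{r<|t|<r+1\}$, such that $\int_0^\infty t^jh(t)dt=0$ for $0\le j\le N$. Since $\hat h$ is even and entire, the Paley--Wiener theorem shows that $\hat h(\|\xi\|)$ is the Fourier transform of a real radial function $f_0\in C_c^\infty(\R^{d-1})$. All one dimensional marginals of $f_0$ equal $h$. Hence
$$\int\ell_s^N1\{\ell_s>0\}f_0\,dx=0\quad\text{for all }s\in O.$$
Differentiating $N$ times with respect to $s$ in the direction $\e$, we find that $f=\ell_{\e}^Nf_0$ has integral zero over $\{\ell_s>0\}$ for all $s\in O$. Using both $s$ and $-s$, $f$ has total mass zero. Because $h\ne0$, $f_0$ is nonzero on a sphere of radius larger than $r$. This sphere meets $\{\ell_s=0\}$ for $s\in U$, so $f$ does not vanish on the open set of movers. Finally, $|\gamma^\top\e|\ge c|\ell_{\e}|$ on the support of $f$, and $\ell_{\e}=-1$ in the first case. This gives \eqref{mom} in both cases, and the densities are bounded.

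For (iii), let $U\subseteq s(E_m)$ and assume that \eqref{Cm} fails. The support is not full, so by (iv) we can assume that all $M_k$ are finite. Take $f$ from Proposition \ref{p:ghost} and $s(v,z)\in U$. The point $(v,0,\dots,0)$ corresponds to a mover, and the real or the imaginary part of $f$ is nonzero near $(v,0)$. Let $\rho$ be the measure with this density on the plane of the first two coordinates. It gives zero mass to $L(v',z')$ for all $(v',z')\in E_m$. If $m=1$, its total mass is zero. If $m>1$, we make it zero by adding a point mass at the origin, which belongs to none of these half-spaces. Because $(1+r)^k\le2^kM_k\exp(\omega(r))$ and $\exp(-\omega(\|x\|))$ is integrable on $\R^2$, $\rho$ satisfies \eqref{hA}. By \eqref{chart}, its image on $H_{-\e}$ is the required measure.
\end{proof}

When $M_k=(k!)^{1/\beta}$ with $\beta>0$, \eqref{mom} means that $\mathbb E[\exp(c|\Gamma^\top\e|^{-\beta})]<\infty$ for some $c>0$, and Theorem \ref{t:main} reads as follows.
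\begin{center}
\begin{tabular}{ll}
\hline
Position of $\e$ (up to sign) & Identification on the movers\\
\hline
In $U$ & for all $\beta>0$\\
Boundary of a smooth convex set, facet of a polyhedron & if and only if $\beta\ge1/2$\\
Boundary point of order $m\in(1,2)$ & if and only if $\beta\ge1/m$\\
Corner or edge of a polyhedron, end of a strip & if and only if $\beta\ge1$\\
Outside $\overline U$ & for no $\beta$\\
\hline
\end{tabular}
\end{center}
At a boundary point which has no order, Theorem \ref{t:main} only gives separate necessary and sufficient conditions.

\begin{rmrk}
Part (i) with $M_1=\infty$ contains the identification statement of Theorem 3 in \cite{G} under full support. It is included for comparison, and the hemispherical transform of measures is already studied in \cite{R,L}. By (iv), full support cannot be weakened under the other restrictions of that theorem alone. The laws in (ii) and (iii) are not covered by its quasi-analytic alternative. Indeed, $\mu(H_s)-\mu(H_{\e})$ vanishes to infinite order at $\e$, yet it is not identically zero because $\mu\ne\check\mu$.

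The two approaches can be combined, since the proof of sufficiency only uses \eqref{const}. If the functions $s\mapsto\nu(H_s)$ are assumed to lie in a quasi-analytic class on a connected open set $W$ which meets $U$, then $U$ can be replaced by $U\cup W$. Whereas \cite{G} takes $W=\Sp$, under \eqref{mom} with finite $M_k$ any thin corridor which contains $\e$ is enough.
\end{rmrk}

\begin{rmrk}
Let $R=1\{V>\Theta+\overline\Gamma^\top\overline Z\}$ as in \cite{GH} and Theorem 4 in \cite{G}, and let $\e$ be the direction of $V$. Then \eqref{anti} holds and \eqref{mom} bounds the moments of $(\Theta,\overline\Gamma)$. Under assumption (A4) in \cite{GH}, the support of $V$ contains that of the index and $\Theta$ is unrestricted. Here $V$ only needs to be unbounded on one side. An exponential moment of $\|(\Theta,\overline\Gamma)\|$ is enough on a half-strip, and one of $\|(\Theta,\overline\Gamma)\|^{1/2}$ on an open cone around the axis of $V$. The 2015 version of \cite{GH} also states a variant (A4') where exponential moments replace the large support of $V$ altogether. By (iv), this variant needs a further assumption when the instruments are bounded.
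\end{rmrk}

\subsection{Alternative conditions on the response probability}
Restrictions \eqref{anti} and \eqref{mom} bear on unobservables and require the researcher to choose $\e$. We now drop them. Let $g(s)=\mu(H_s)$ be the response probability. By the argument leading to \eqref{const}, the law of the data determines $g$ a.e. on $U$. We consider the condition that, for $q=g$ or for $q=1-g$,
\begin{equation}\label{flat}
q(s)\le C^{k+1}M_k\|s-\e\|^k\quad\text{for all }k\ge0\text{ and a.e. }s\in W,
\end{equation}
where either
\begin{align}
&W\subseteq U\text{ is an open neighborhood of }\e\text{ and all }M_k\text{ are finite, or}\label{fl1}\\
&W=s(D_1)\text{ in a frame at }\e\text{ where }U\supseteq s(D_m),\ 1\le m<2,\text{ and \eqref{Cm} holds}.\label{fl2}
\end{align}
In \eqref{fl2}, $W$ is a cone with vertex $\e$, which can be made as short and narrow as one likes by rescaling the frame. For example, it is enough that $q(s)\le C\exp(-c\|s-\e\|^{-1/m})$ on this cone.

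\begin{theorem}\label{t:obs}
Maintain \eqref{m1}--\eqref{m3}. Assume that the law of the data satisfies \eqref{flat} for some $\e$, with either \eqref{fl1} or \eqref{fl2}. Then all laws of $(Y,\Gamma)$ which generate the law of the data coincide on $\R\times U^\perp$.
\end{theorem}
\begin{proof}
Take two such laws, with marginals $\mu$ and $\mu'$ for $\Gamma$, and define $\lambda$ as in the proof of Theorem \ref{t:main}. It satisfies \eqref{const} and $|\lambda|\le\mu+\check\mu+\mu'+\check\mu'$. We treat $q=g$. When $q=1-g$, the argument applies to $\check\mu$ and $\check\mu'$ because $\check\mu(H_s)\le1-g(s)$. What we prove for $\mu$ also holds for $\mu'$.

The function $s\mapsto\mu(H_s)$ is lower semicontinuous, so it satisfies the bound in \eqref{flat} everywhere on $\overline W$. In particular $\mu(H_{\e})=0$. The even measure $\mu\wedge\check\mu$ gives half of its mass to a.e. hemisphere. By \eqref{flat} this mass is zero, so \eqref{anti} holds. It remains to prove that $\lambda$ vanishes on $U^\perp$.

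Under \eqref{fl1}, take an orthonormal frame at $\e$. For small $h>0$, the set $\{|\gamma^\top\e|<ch\}$ is covered by the hemispheres with directions $\e\pm h\e_j$. So its $\mu$-measure is $O(h^k)$ for all $k$, and Lemma \ref{l:prop} applies with $s=\e$.

Under \eqref{fl2}, $\check\mu(H_{-\e})=\check\mu'(H_{-\e})=0$ gives $|\rho|(L(v,z))\le(\mu+\mu')(H_{s(v,z)})$. Since $\|s(v,z)-\e\|\le C/v$ on $D_1$, \eqref{hB} holds. By Lemma \ref{l:chart} and Proposition \ref{p:uniq}, $\lambda$ vanishes on $W_0^\perp\setminus\e^\perp$, with $W_0$ as in the proof of Theorem \ref{t:main}.

The set $\e^\perp\cap H_{s(v,z)}$ does not depend on $v$, so letting $v\to\infty$ shows that it is $\mu$-null for $\|z\|<1$. If $\gamma\in W_0^\perp\cap\e^\perp$, the affine function $z\mapsto\gamma^\top(\e_1+\sum_{j\ge2}z_j\e_j)$ is not identically zero and has a zero in the open unit ball. So it is positive at a rational point of this ball. Hence the symmetric set $W_0^\perp\cap\e^\perp$ is $\mu$-null. Thus $\lambda$ vanishes on $W_0^\perp$, and Lemma \ref{l:prop} applies.
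\end{proof}

\begin{rmrk}
Condition \eqref{Cm} is also sharp in Theorem \ref{t:obs}. Let $U$ be $m$-thin at $\e$ and $(M_k)$ be a sequence of finite numbers for which \eqref{Cm} fails. The two laws constructed for Theorem \ref{t:main} (iii) are carried by $H_{-\e}$. So $g(s)\le\PP(|\Gamma^\top\e|\le\|s-\e\|)$, and \eqref{flat} holds on the whole sphere by Markov's inequality. At a point of order 2, Theorem \ref{t:obs} applies with every $m<2$. A decay like $\exp(-c\|s-\e\|^{-\beta})$ is then enough if $\beta>1/2$, and it is not if $\beta<1/2$.
\end{rmrk}

\section{Application to Nonresponse in Surveys}\label{s:surv}
A survey statistician is mostly interested in the law of $Y$. Let $\mathcal N$ be the set of coefficients of the never takers and $\pi_0=\PP(\Gamma\in\mathcal N)$.

\begin{corollary}\label{c:law}
Whenever Theorem \ref{t:main} or Theorem \ref{t:obs} yields identification on the movers, $\pi_0$ and $Q_1=\PP(Y\in\cdot,\Gamma\notin\mathcal N)$ are identified. The identified set for the law of $Y$ consists of the measures $Q_1+\pi_0Q_0$, where $Q_0$ is any probability on $\R$.
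\end{corollary}
\begin{proof}
For almost every value $s$ of $S$,
$$Q_1(\mathcal Y)=\PP(Y\in\mathcal Y,R=1|S=s)+\PP(Y\in\mathcal Y,\Gamma\in U^\perp\setminus H_s).$$
Both terms are identified and $\pi_0=1-Q_1(\R)$. Changing the outcomes of the never takers affects neither the data nor the restrictions.
\end{proof}

In the threshold crossing model with one unobservable, the share of never takers is one minus the largest response probability. Without an extrapolation assumption, the law of $Y$ is then identified only if some values of the instruments make nearly everybody respond. Here different units can respond at different values, and $\pi_0$ can be much smaller.

For example, let $\mathcal Z$ be the centered ball of radius $1+\epsilon$. Suppose that in truth $A=-1$, $B$ is uniform on the unit sphere of $\R^{d-1}$, and $Y$ depends on $B$ in an arbitrary way. The response probability never exceeds $\PP(B_1>1/(1+\epsilon))$, which tends to 0 with $\epsilon$. It vanishes on the unit ball, and every unit is a mover. By Theorem \ref{t:obs}, a researcher who only assumes \eqref{m1}--\eqref{m3} recovers the whole law of $(Y,\Gamma)$.

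Because Theorem \ref{t:obs} gives uniqueness among all laws, an estimator needs no smoothing parameter to be consistent. Let $\mathbb K=[-\infty,\infty]\times\Sp$ and $(\phi_j)_{j\ge1}$ be dense in the unit ball of $C(\mathbb K)$. Given an i.i.d. sample of size $n$ and a probability $Q$ on $\mathbb K$, set
$$\Delta_n(Q)=\sum_{j\ge1}2^{-j}\left|\frac1n\sum_{i=1}^n\Big(R_i\phi_j(Y_i,S_i)-\int\phi_j(y,S_i)1\{\gamma^\top S_i>0\}dQ(y,\gamma)\Big)\right|,$$
and take $\widehat Q_n$ such that $\Delta_n(\widehat Q_n)\le\inf_Q\Delta_n(Q)+1/n$.

\begin{corollary}
Maintain the assumptions of Theorem \ref{t:obs}. If $Z$ has a density and $\PP(\Gamma\in U^\perp)=1$, then, almost surely, $\widehat Q_n$ converges weakly to the law of $(Y,\Gamma)$.
\end{corollary}
\begin{proof}
The functions $\phi_j(y,\cdot)$, $y\in[-\infty,\infty]$, form a compact set for the uniform norm, and the hemispheres form a Vapnik--Chervonenkis class. So their products obey a uniform law of large numbers, and almost surely $\Delta_n$ converges uniformly in $Q$ to its population version $\Delta$. Because $S$ has a density, $\Delta$ is weakly continuous. It vanishes exactly at the laws which generate the law of the data. The proof of Theorem \ref{t:obs} applies to outcomes in $[-\infty,\infty]$, so these laws agree with the true one on the movers, hence everywhere. The result follows because the set of probabilities on $\mathbb K$ is weakly compact.
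\end{proof}

If $Y$ lies in a known compact subinterval of $(0,\infty)$, this interval can replace $[-\infty,\infty]$, and the Gini index of the first marginal of $\widehat Q_n$ is consistent. We make no claim on the rate of convergence.

\end{document}
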